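# Every Kernel Far from Diagonal Makes Spanning-Tree Determinantal Point Processes Hard to Evaluate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which kernels $\mathbf A$ the normalizing constant of a spanning-tree determinantal point process (DPP) can be computed exactly on all graphs. The answer is governed by the least rank $\rho(\mathbf A)$ attainable by changing the diagonal of $\mathbf A$. The matrix-tree theorem extends to every kernel at an extra cost of $2^{O(\rho(\mathbf A))}$. Conversely, *every* kernel with $\rho(\mathbf A)\ge 18n^5$ can be used, with its entries unchanged, to count the perfect matchings of any 3-regular bipartite graph on $2n$ vertices. The reduction is non-uniform. It places the kernel on some of the edges of a graph of treewidth at most 2, and it relies on the Thom–Porteous formula. We deduce dichotomies for classes of kernels, and their analogues for forests.

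## 1 Introduction

Let $\mathbf A$ be a rational positive semi-definite matrix, called a *kernel*, whose rows and columns are indexed by a finite set of *items*. The associated *determinantal point process (DPP)* [18] gives each set $S$ of items a probability proportional to the principal minor $\det(\mathbf A_S)$. The off-diagonal entries discourage similar items from appearing together, which makes DPPs useful for selecting diverse subsets of data [15].

The normalizing constant of a DPP is the single determinant $\det(\mathbf A+\mathbf I)$. Constraints on $S$ can destroy this tractability. Celis, Deshpande, Kathuria, Straszak, and Vishnoi [5] show that a constant number of partition constraints can be handled in polynomial time, while arbitrarily many lead to #P-hardness.

Matsuoka and Ohsaka [19] take the items to be the edges of a simple graph $G$. Writing $\mathcal T$ and $\mathcal F$ for its families of spanning trees and forests, they study

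$$
\mathsf Z_{\mathrm T}(\mathbf A,G)=\sum_{S\in\mathcal T}\det(\mathbf A_S)
\quad\text{and}\quad
\mathsf Z_{\mathrm F}(\mathbf A,G)=\sum_{S\in\mathcal F}\det(\mathbf A_S).
$$

They prove that both are #P-hard even when $G$ and the nonzero pattern of $\mathbf A$ have treewidth 2. For the related product of two DPPs, Ohsaka and Matsuoka [20] give algorithms parameterized by the larger of the two ranks, or by the treewidth of the union of the two patterns. Chen and Liu [7, Corollary C.13] recently obtained a fully polynomial-time randomized approximation scheme (FPRAS) for DPPs constrained to the bases of any matroid, and hence for $\mathsf Z_{\mathrm T}$. Our subject is exact evaluation.

The hardness proofs above write a counting instance into the entries of the kernel. In an application, however, the kernel comes from data or from a formula such as $A_{ij}=2^{-(i-j)^2}$, and those proofs say nothing about it. At the other extreme, Kirchhoff's matrix-tree theorem [14] evaluates $\mathsf Z_{\mathrm T}$ for every diagonal kernel. We therefore ask: *if the kernel is prescribed entry by entry and only the graph may vary, which kernels are tractable?*

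### 1.1 Our Contributions

We write $\langle\mathbf A\rangle$ for the number of bits needed to list all entries of $\mathbf A$.

**Definition 1.** The *off-diagonal rank* of $\mathbf A$ is

$$\rho(\mathbf A)=\min\{\operatorname{rank}(\mathbf A-\mathbf D)\mid \mathbf D\text{ is real and diagonal}\}.$$

A *graph over* $\mathbf A$ is a simple, unweighted graph in which every item of $\mathbf A$ labels a distinct edge. The other edges are *plain* and carry the identity kernel. The normalizing constant is thus $\mathsf Z_{\mathrm T}(\mathbf A\oplus\mathbf I,G)$.

Padding by an identity block is also used in [19], and it does not change $\rho$.

**Tractability Near the Diagonal.** The positive half of the answer is proved in Section 2.

**Theorem 2.** *Given a kernel $\mathbf A$ and a graph $G$ over $\mathbf A$, one can compute $\mathsf Z_{\mathrm T}(\mathbf A\oplus\mathbf I,G)$ in time $2^{O(\rho(\mathbf A))}$ times a polynomial in the input size.*

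The algorithm evaluates Kirchhoff's determinant in the algebra used for low-rank determinantal sums by Brand, Dell, and Husfeldt [3] and by Brand and Pratt [4]. Theorem 2 is a short extension of their method.

**Hardness of Every Kernel Far from the Diagonal.** Our main result, proved in Section 3, is the converse. Let $\operatorname{pm}(B)$ denote the number of perfect matchings of a graph $B$. Computing it is #P-complete for 3-regular bipartite graphs [9, Theorem 6.2].

**Theorem 3.** *There is a polynomial-time oracle algorithm with the following property. For every $n\ge3$ and every kernel $\mathbf A$ with $\rho(\mathbf A)\ge18n^5$, there is an advice string of length $\langle\mathbf A\rangle^{O(1)}$, depending only on $\mathbf A$ and $n$, such that:*

- *given $\mathbf A$, the advice, and any 3-regular bipartite graph $B$ on $2n$ vertices, the algorithm outputs $\operatorname{pm}(B)$;*
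- *every oracle query asks for $\mathsf Z_{\mathrm T}(\mathbf A\oplus\mathbf I,G)$, for this same $\mathbf A$ and a graph $G$ over it of treewidth at most 2.*

For example, the Hilbert matrix $(1/(i+j-1))$ and the Gaussian kernel $(2^{-(i-j)^2})$ of order $m$ have nonsingular off-diagonal blocks of order $\lfloor m/2\rfloor$, by the Cauchy and Vandermonde determinant formulas. Each of these two sequences therefore gives, on its own, a problem that is #P-hard under non-uniform reductions.

An arbitrary kernel need not have any zero entries or linear dependencies from which to build gadgets. We create dependencies by making a separate change of basis at each item. Such changes are Valiant's holographic transformations [22], and their action on principal minors is studied by Holtz and Sturmfels [12]. Ledermann's parameter count [16] suggests that $m$ diagonal entries can produce a null space of dimension of order $\sqrt m$; Aluffi [1] proves this for generic complex square matrices by intersection theory. We need such a null space for every kernel, together with enough numerical control to use it with polynomially many bits.

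**Dichotomies for Classes of Kernels.** For a class $\mathcal K$ of kernels, let $\mathrm{Tree}(\mathcal K)$ be the problem of computing $\mathsf Z_{\mathrm T}(\mathbf A\oplus\mathbf I,G)$ from $\mathbf A\in\mathcal K$ and a graph $G$ over $\mathbf A$. The next two statements are proved in Sections 4 and 5.

**Corollary 4.**

*(a) Suppose that $\mathcal K$ is closed under principal submatrices and that its entries come from a finite set. If $\rho$ is bounded on $\mathcal K$, then $\mathrm{Tree}(\mathcal K)$ is solvable in polynomial time. Otherwise it is #P-hard under non-uniform polynomial-time Turing reductions.*

*(b) Assume that, for some $\varepsilon>0$ and all large $n$, computing $\operatorname{pm}$ on 3-regular bipartite graphs with $2n$ vertices requires Boolean circuits of size $2^{n^\varepsilon}$. Then, for an arbitrary class $\mathcal K$, the problem $\mathrm{Tree}(\mathcal K)$ is solvable in quasi-polynomial time if and only if $\rho(\mathbf A)\le(\log\langle\mathbf A\rangle)^{O(1)}$ on $\mathcal K$.*

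**Corollary 5.** *Theorem 3 holds with $\mathsf Z_{\mathrm F}$ in place of $\mathsf Z_{\mathrm T}$. So do Theorem 2 and Corollary 4 when $G$ is restricted to treewidth at most $w$, for any fixed $w\ge2$.*

Some restriction on $G$ is needed for forests, because counting them is already #P-hard [23].

**Remark 6.** Our proof shows that the advice exists but does not find it efficiently, and we leave open whether it can be removed. A reduction to an arbitrary class must in any case be handed a member of that class, and non-uniformity enters in the same way for graphical models [6]. A polynomial-time algorithm in the hard case of Corollary 4(a) would still collapse the polynomial hierarchy [13].

Plain edges cannot be dispensed with. If $\mathbf A$ has rank $r$ and more than $\binom{r+1}{2}$ items, then every graph over $\mathbf A$ without plain edges has more than $r+1$ vertices. Hence $\mathsf Z_{\mathrm T}=0$ on all such graphs, even if $\rho(\mathbf A)=r$.

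## 2 Proof of Theorem 2

We first compare $\rho$ with the size of nonsingular off-diagonal blocks.

**Claim 7.** *If $X,Y$ are disjoint and $\mathbf A_{X,Y}$ is nonsingular, then $|X|\le\rho(\mathbf A)$. In polynomial time one can find such a pair, and a rational diagonal matrix $\mathbf D$, with $\operatorname{rank}(\mathbf A-\mathbf D)\le3|X|$.*

*Proof of Claim 7.* Changing the diagonal does not affect $\mathbf A_{X,Y}$, which gives the first assertion.

Starting from empty sets, add one item to each of $X$ and $Y$ for as long as disjointness and nonsingularity can be kept. Put

$$\mathbf R=\mathbf A-\mathbf A_{*,Y}\mathbf A_{X,Y}^{-1}\mathbf A_{X,*}.$$

The rows of $\mathbf R$ in $X$ and its columns in $Y$ vanish. For distinct $i,j\notin X\cup Y$, maximality gives

$$R_{ij}=\pm\det(\mathbf A_{X+i,Y+j})/\det(\mathbf A_{X,Y})=0.$$

Let $\mathbf D$ be the diagonal part of $\mathbf R$. Every nonzero entry of $\mathbf R-\mathbf D$ lies in a row in $Y$ or a column in $X$, so this matrix has rank at most $2|X|$. Finally, $\mathbf A-\mathbf R$ has rank $|X|$. ∎

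Replace $\mathbf A$ by $\mathbf A\oplus\mathbf I$, and let $m$ be its order. By Claim 7, we can compute a rational decomposition $A_{ef}=d_e[\![e=f]\!]+u_e^\top v_f$, where $u_e,v_e\in\mathbb Q^r$ and $r\le3\rho(\mathbf A)$. Consider the algebra

$$
\mathcal R=\bigoplus_{j=0}^r\Lambda^j\mathbb Q^r\otimes\Lambda^j\mathbb Q^r,
\qquad (a\otimes b)(a'\otimes b')=(a\wedge a')\otimes(b\wedge b').
$$

It has dimension at most $4^r$. It is commutative, because the signs from the two factors cancel. Let $\tau(a\otimes b)$ be the standard inner product of $a$ and $b$, and put $\xi_e=d_e+u_e\otimes v_e$. The Cauchy–Binet formula gives

$$
\tau\Bigl(\prod_{e\in S}\xi_e\Bigr)
=\sum_{T\subseteq S}\det\bigl((u_e^\top v_f)_{e,f\in T}\bigr)\prod_{e\in S\setminus T}d_e
=\det(\mathbf A_S). \tag{1}
$$

The weighted matrix-tree theorem is a polynomial identity, so it holds over $\mathcal R$. Hence $\mathsf Z_{\mathrm T}$ is obtained by applying $\tau$ to the determinant of a reduced Laplacian of $G$ with edge weights $\xi_e$. This determinant takes polynomially many ring operations and no divisions [2].

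To control bit lengths, let $q$ be a common denominator of $\mathbf A$ and of the decomposition. Then $q^m\mathsf Z_{\mathrm T}$ is an integer between $0$ and $q^m\det(\mathbf A+\mathbf I)$. We compute modulo the least power of $q+1$ exceeding this bound, where $q$ is invertible. ∎

## 3 Proof of Theorem 3

Let $E$ be the set of items, let $m=|E|$, and put $f_{\mathbf A}(S)=\det(\mathbf A_S)$.

A complex number is *moderate* if its absolute value is at most $2^{\langle\mathbf A\rangle^{O(1)}}$. A rational number is *short* if its numerator and denominator are moderate. We use the same words for vectors and matrices, entrywise. All implied constants are absolute. In particular, they do not depend on the accuracy parameter $\theta$, which is fixed last.

Section 3.1 shows that the oracle can apply an arbitrary linear transformation at each item. Section 3.2 uses such transformations to bring $f_{\mathbf A}$ close to the squared maximal minors of a rectangular matrix. Sections 3.3 and 3.4 extract perfect matchings from that matrix in two complementary cases, and Section 3.5 assembles the reduction.

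### 3.1 Local Maps

A *local map* is a family $g=(g_e)_{e\in E}$ of complex $2\times2$ matrices, with rows and columns indexed by $0,1$. It acts on functions $f:2^E\to\mathbb C$ by

$$(gf)(T)=\sum_{S\subseteq E}f(S)\prod_{e\in E}g_e\bigl([\![e\in T]\!],[\![e\in S]\!]\bigr).$$

Local maps compose by itemwise matrix multiplication. If all entries of $g$ have absolute value at most $R$, then

$$\|gf\|_\infty\le(2R)^m\|f\|_\infty. \tag{2}$$

Multiplication of $f$ by a scalar is a local map. So are *deleting*, *contracting*, *flipping*, and *weighting* an item, which are given respectively by

$$
\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&t\end{pmatrix}.
$$

For a family $\mathcal P$ of disjoint nonempty subsets of $E$, let $\Phi(f,\mathcal P)$ be the sum of $f(T)$ over the sets $T$ that consist of exactly one item from each part.

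**Claim 8.** *Given $\mathcal P$ and a local map $g$ with entries in $\mathbb Q(\mathrm i)$, one can compute $\Phi(gf_{\mathbf A},\mathcal P)$ in polynomial time using the oracle of Theorem 3.*

*Proof of Claim 8.* After applying $g$, flip each item that lies in no part and make it a singleton part. This preserves $\Phi$, so we may assume that $\mathcal P=\{E_1,\dots,E_k\}$ partitions $E$.

A *gadget* for $e$ is a two-terminal graph built from the single edge $e$ by two operations:

- attach a pendant plain edge to a terminal, whose new end replaces that terminal;
- join the terminals by a new path of two plain edges.

Let $h_e(1,b)$ count the spanning trees of the gadget, and let $h_e(0,b)$ count its spanning forests with two components that separate the terminals. In both counts, $e$ must be present if $b=1$ and absent if $b=0$. Initially $h_e=\mathbf I$, and the two operations multiply $h_e$ on the left by

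$$\Sigma=\begin{pmatrix}1&1\\0&1\end{pmatrix}\quad\text{and}\quad\Pi=\begin{pmatrix}2&0\\1&2\end{pmatrix}.$$

Following the chain layout of [19], take vertices $v_1,\dots,v_{k+1}$ and place the gadget of each $e\in E_i$ between $v_i$ and $v_{i+1}$. The resulting graph $G$ is series-parallel, so its treewidth is at most 2. It is simple if every gadget uses the first operation at least once. A spanning tree of $G$ connects $v_i$ to $v_{i+1}$ inside exactly one gadget for each $i$. Therefore

$$\mathsf Z_{\mathrm T}(\mathbf A\oplus\mathbf I,G)=\Phi(hf_{\mathbf A},\mathcal P). \tag{3}$$

Let $p>2m+1$ be a prime that divides no denominator of $\mathbf A$. Modulo $p$, the powers of $\Sigma$ and of $\Pi^{p-1}$ are all the upper and lower unitriangular matrices. Every element of $\mathrm{SL}_2(\mathbb F_p)$ is a product of at most four such matrices, so it is realized by a gadget of size $O(p^2)$. An extra factor $\Sigma^p\equiv\mathbf I$ ensures simplicity. Since $\Phi$ is linear in each $g_e$, we can evaluate it modulo $p$ whenever every $\det g_e$ is a nonzero square.

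Fix a non-square $\nu\in\mathbb F_p$. An arbitrary $g_e$ over $\mathbb F_p$ has the form $\lambda h\operatorname{diag}(1,d)h'$, where $\lambda\in\mathbb F_p$, $h,h'\in\mathrm{SL}_2(\mathbb F_p)$, and $d\in\{0,1,\nu\}$. Replace every $d=0$ by a variable $y$ and every $d=\nu$ by a variable $z$. Then $\Phi$ becomes a polynomial of degree at most $m$ in each variable. We can evaluate it at all pairs of nonzero squares, and there are more than $m$ nonzero squares. Interpolation gives its value at $(0,\nu)$.

For integer $g$, clear the denominators of $\mathbf A$ and apply Chinese remaindering with polynomially bounded primes. For $g=g'+\mathrm ig''$ with $g',g''$ integral, interpolate along $g'+tg''$ and set $t=\mathrm i$. Denominators in $g$ are removed by linearity in each $g_e$. ∎

### 3.2 From Principal Minors to Maximal Minors

By Claim 7, after passing to a smaller nonsingular block if necessary, there are disjoint sets $X,Y$ of size $6n^5$ with $\mathbf A_{X,Y}$ nonsingular. Deleting all other items is a local map. Claim 8 thus applies to $\mathbf A_{X\cup Y}$ with the original oracle, and from now on we assume

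$$E=X\cup Y,\qquad m=12n^5.$$

For $u\in\mathbb C^E$, put $\hat u_e=(u_e,(\mathbf Au)_e)^\top\in\mathbb C^2$. The *footprint* of a nonzero vector $u$ is the set $\{e\mid\hat u_e\ne0\}$. If it lay in $X$, then $u$ would be supported in $X$ and satisfy $\mathbf A_{Y,X}u_X=0$, which is impossible. The same holds for $Y$. Thus

$$\text{no footprint is contained in }X\text{ or in }Y. \tag{4}$$

A *frame* is a local map $g$ with $\det g_e=1$ for all $e$. It defines $m\times m$ matrices $\mathbf Q,\mathbf P$ by

$$\bigl((\mathbf Qu)_e,(\mathbf Pu)_e\bigr)^\top=g_e\hat u_e.$$

For nonzero $u\in\ker\mathbf Q$, the support of $\mathbf Pu$ is the footprint of $u$. In particular, $\mathbf P$ is injective on $\ker\mathbf Q$.

We use two further facts. First, multilinearity shows that $(gf_{\mathbf A})(S)$ is the determinant of the matrix that takes its rows in $S$ from $\mathbf P$ and its other rows from $\mathbf Q$. Second, symmetry of $\mathbf A$ gives $\sum_e\det(\hat u_e,\hat u'_e)=0$ for all $u,u'$, so

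$$\mathbf Q^\top\mathbf P=\mathbf P^\top\mathbf Q. \tag{5}$$

For a complex matrix $\mathbf V$ with $k$ rows, let $\mathbf V[S]$ be its submatrix with column set $S$. Put $\varphi_{\mathbf V}(S)=\det(\mathbf V[S])^2$ if $|S|=k$, and $\varphi_{\mathbf V}(S)=0$ otherwise. No complex conjugate is taken here.

**Claim 9.** *Let $g$ be a moderate frame and let $0<\theta<1$. There are a matrix $\mathbf V=[\,\mathbf I\ \ \mathbf M\,]$, up to the order of its columns, and a local map $h$ with the following properties, where $U$ is the row space of $\mathbf V$.*

1. *The entries of $h$ are bounded by a moderate number times $\theta^{-m(2m+3)}$, and $\|hf_{\mathbf A}-\varphi_{\mathbf V}\|_\infty\le2^mm!\,\theta$.*
2. *The space $U$ contains $\mathbf P(\ker\mathbf Q)$. Every $y\in U$ equals $\mathbf Pu$ for some $u$ with $\|\mathbf Qu\|\le2m\theta\|y\|$.*
3. *If $g$ is short and $1/\theta$ exceeds a suitable moderate number, then $\mathbf V$ is short and $U=\mathbf P(\ker\mathbf Q)$.*

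*Proof of Claim 9.* Put $f=gf_{\mathbf A}$. Since $g^{-1}$ is moderate and $f_{\mathbf A}(\emptyset)=1$, Eq. (2) shows that $1/\|f\|_\infty$ is moderate.

Call $S$ *optimal at* $x>0$ if it maximizes $x^{|S|}|f(S)|$. Among the values $x=\theta^{2j}$ for $1\le j\le m+2$, two have optimal sets of the same size. Either set is then optimal at both values. It is also optimal between them, since the ratio of any other term to its term is monotone in $x$. We thus obtain a number $\eta\in[\theta^{2m+3},\theta^3]$ and a set $S$ that is optimal throughout $[\eta\theta,\eta/\theta]$.

Form $(\mathbf Q',\mathbf P')$ by replacing the rows in $S$ of $(\mathbf Q,\mathbf P)$ by those of $(\mathbf P,-\mathbf Q)$. This pair also comes from a frame, and $\det\mathbf Q'=f(S)\ne0$. By Eq. (5), the matrix $\mathbf P'\mathbf Q'^{-1}$ is symmetric. With blocks indexed by $S$ and $E\setminus S$, write

$$
\mathbf P'\mathbf Q'^{-1}=\begin{pmatrix}\mathbf N_0&\mathbf M\\\mathbf M^\top&\mathbf N_1\end{pmatrix},
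\qquad
\mathbf N(x)=\begin{pmatrix}\mathbf N_0/x&\mathbf M\\\mathbf M^\top&x\mathbf N_1\end{pmatrix}.
$$

The matrix that takes its rows in $T$ from $\mathbf P'$ and its other rows from $\mathbf Q'$ has determinant $\det(\mathbf N(1)_T)f(S)$. That determinant also equals $(-1)^{|T\cap S|}f(S\triangle T)$. Hence

$$
\frac{x^{|S\triangle T|}f(S\triangle T)}{x^{|S|}f(S)}=(-1)^{|T\cap S|}\det(\mathbf N(x)_T). \tag{6}
$$

Whenever $S$ is optimal at $x$, all principal minors of $\mathbf N(x)$ have absolute value at most 1. The minors of orders 1 and 2 then bound every entry by $\sqrt2$. Apply this at $x=\eta\theta$ and $x=\eta/\theta$. It follows that the entries of $\mathbf M$ are bounded by $\sqrt2$, and those of the two diagonal blocks of $\mathbf N(\eta)$ by $\sqrt2\,\theta$.

Set $\mathbf V=[\,\mathbf I\ \ \mathbf M\,]$, with the identity in the columns $S$. Replacing the diagonal blocks of $\mathbf N(\eta)$ by zero turns the right side of Eq. (6) into $\varphi_{\mathbf V}(S\triangle T)$. By the Leibniz formula, this changes its value by at most $2^mm!\,\theta$. Let $h$ apply $g$, weight every item by $\eta$, and divide by $\eta^{|S|}f(S)$. The divisor has absolute value at least $\eta^m\|f\|_\infty$. This proves property 1.

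For $z\in\mathbb C^S$, the vector $u=\mathbf Q'^{-1}(z,0)$ satisfies

$$\mathbf Pu=(z,\mathbf M^\top z)=\mathbf V^\top z,\qquad\mathbf Qu=(-\mathbf N_0z,0). \tag{7}$$

Every $u\in\ker\mathbf Q$ has this form, with $z=(\mathbf Pu)_S$. This proves property 2.

If $g$ is short, then so are $\mathbf V$ and the values of $f$. Take $\theta$ smaller than every ratio of two nonzero values of $|f|$. Optimality at $\eta$ then forces $S$ to have minimum size among the sets on which $f$ is nonzero. By Eq. (6), all nonempty principal minors of the symmetric matrix $\mathbf N_0$ vanish. Thus $\mathbf N_0=0$, and Eq. (7) gives property 3. ∎

### 3.3 Many Disjoint Footprints

**Claim 10.** *Suppose there are $6n$ pairwise disjoint footprints. Then there is a short frame for which the following holds whenever $1/\theta$ exceeds a suitable moderate number. For the matrix $\mathbf V$ of Claim 9, there are a moderate local map $\gamma$ and disjoint pairs of items $\{a_j,b_j\}$, $1\le j\le3n$, such that*

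$$\|\gamma\varphi_{\mathbf V}-\chi\|_\infty\le2^{-m-3},$$

*where $\chi(S)=1$ if $S$ is a union of some of these pairs, and $\chi(S)=0$ otherwise.*

*Proof of Claim 10.* Put $\ell=6n$. Having a footprint inside a given set is a linear condition with short coefficients. We can therefore choose short rational vectors $u^1,\dots,u^\ell$ with disjoint footprints $C_1,\dots,C_\ell$. Order them so that $|C_1|\le\dots\le|C_\ell|$.

For $e\in C_j$ with $\hat u^j_e=(a,b)^\top$, set

$$g_e=\begin{pmatrix}b&-a\\a/(a^2+b^2)&b/(a^2+b^2)\end{pmatrix},$$

and use the identity at all other items. Then $\mathbf Qu^j=0$, and $\mathbf Pu^j$ is the indicator vector of $C_j$. By Claim 9, $\mathbf V$ is short and $U=\mathbf P(\ker\mathbf Q)$.

Let $C_{\ell+1}$ consist of the remaining items. Put $H_j=C_1\cup\dots\cup C_j$, and let $U_j$ be the space of vectors in $U$ supported in $H_j$. By Eq. (4), restriction to either $H_j\cap X$ or $H_j\cap Y$ is injective on $U_j$. Consequently

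$$\dim U_j\le|H_j|/2. \tag{8}$$

Take a short basis of each $U_j$, and extract from these a basis adapted to the chain $U_1\subseteq\dots\subseteq U_{\ell+1}=U$. Its vectors are the rows of a block lower triangular matrix $\mathbf V'$, and $\varphi_{\mathbf V'}$ is a short nonzero multiple of $\varphi_{\mathbf V}$. Each diagonal block $\mathbf V_j$ has column set $C_j$ and independent rows. For $j\le\ell$, its row space contains the all-ones vector, so it has no zero column.

For $j\le\ell$, put $\epsilon_j=-1$ if $\mathbf V_j$ is square, and $\epsilon_j=1$ otherwise. Eq. (8) gives

$$\sum_{i\le j}\epsilon_i|C_i|\ge|H_j|-2\dim U_j\ge0\qquad(1\le j\le\ell).$$

Summation by parts against the nonincreasing positive sequence $1/|C_i|$ yields $\sum_{i\le\ell}\epsilon_i\ge0$. Thus at least $3n$ of these blocks are not square. Select $3n$ of them.

A selected block has a nonzero column outside any given column basis. By basis exchange, it has two column bases $J_j+a_j$ and $J_j+b_j$ with $a_j\ne b_j$. In every other block, including the last, let $J_j$ be a column basis.

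Obtain $\mathbf V'(t)$ by multiplying row block $j$ by $t^j$ and column block $i$ by $t^{-i}$. For $t\ne0$, the function $\varphi_{\mathbf V'(t)}$ arises from $\varphi_{\mathbf V'}$ by weighting and scaling. The entries of $\mathbf V'(t)$ are polynomials in $t$, and $\mathbf V'(0)$ is block diagonal. Therefore

$$\varphi_{\mathbf V'(0)}(S)=\prod_j\varphi_{\mathbf V_j}(S\cap C_j),$$

and $\|\varphi_{\mathbf V'(t)}-\varphi_{\mathbf V'(0)}\|_\infty$ is at most $t$ times a moderate number for $0<t\le1$.

Now contract all the sets $J_j$, and delete the other items except the $a_j$ and $b_j$. Weight $a_j$ by $1/\varphi_{\mathbf V_j}(J_j+a_j)$ and $b_j$ by $1/\varphi_{\mathbf V_j}(J_j+b_j)$. This turns $\varphi_{\mathbf V'(0)}$ into the indicator of the sets consisting of one item from each pair. Flipping every $b_j$ then gives $\chi$.

These operations form a short local map independent of $t$. By Eq. (2), applying it to $\varphi_{\mathbf V'(t)}$ gives the required accuracy for some $t$ with $1/t$ moderate. ∎

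### 3.4 Few Disjoint Footprints

Suppose now that there are no $6n$ pairwise disjoint footprints. Take a maximal disjoint family of footprints of size at most $n^3$, and let $H$ be its union. Then

$$|H|\le(6n-1)n^3,\quad\text{and every footprint disjoint from }H\text{ has more than }n^3\text{ items}. \tag{9}$$

We use the following consequence of the Thom–Porteous formula [11, Theorem 14.4]. Let $\mathcal E\to\mathcal G$ be a morphism of vector bundles of ranks $a$ and $b$ on a smooth complex projective variety, and let $r<\min(a,b)$. If the morphism has rank greater than $r$ at every point, then

$$\det\bigl(c_{b-r+j-i}(\mathcal G-\mathcal E)\bigr)_{1\le i,j\le a-r}=0 \tag{10}$$

in the Chow ring. Here $c(\mathcal G-\mathcal E)=c(\mathcal G)/c(\mathcal E)$ is the quotient of the total Chern classes.

**Claim 11.** *There are a frame consisting of unitary matrices and an $n$-dimensional subspace $K\subseteq\ker\mathbf Q$ such that $\mathbf Pu$ vanishes on $H$ for all $u\in K$.*

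*Proof of Claim 11.* Work on $(\mathbb P^1)^{E\setminus H}$, with homogeneous coordinates $(\alpha_e:\beta_e)$ on the factor $e$. Consider the morphism

$$
\mathcal O^m\longrightarrow\mathcal O^{2|H|}\oplus\bigoplus_{e\notin H}\mathcal O_e(1),
\qquad
u\longmapsto\Bigl((\hat u_e)_{e\in H},\ \bigl(\alpha_eu_e+\beta_e(\mathbf Au)_e\bigr)_{e\notin H}\Bigr).
$$

The Chow ring is $\mathbb Z[z_e: e\notin H]/(z_e^2: e\notin H)$. The target has rank $m+|H|$, and its Chern classes are the elementary symmetric polynomials in the $z_e$.

Take $r=m-n$. By the dual Jacobi–Trudi identity, the determinant in Eq. (10) is the Schur polynomial of the rectangle with $n+|H|$ rows and $n$ columns. The coefficient of each squarefree monomial of degree $n(n+|H|)$ is the number of standard Young tableaux of this shape, which is positive [17, Chapter I]. Such monomials exist, because Eq. (9) gives

$$n(n+|H|)+|H|\le n^2+2n(6n-1)n^3\le12n^5=m.$$

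So Eq. (10) fails, and at some point the null space of the morphism contains an $n$-dimensional subspace $K$. Normalize the coordinates of that point so that $|\alpha_e|^2+|\beta_e|^2=1$. Take

$$g_e=\begin{pmatrix}\alpha_e&\beta_e\\-\bar\beta_e&\bar\alpha_e\end{pmatrix}\quad(e\notin H),\qquad g_e=\mathbf I\quad(e\in H).$$

This frame has the required properties. ∎

The entries of this frame may be algebraic numbers of very high degree. The estimates below use only its unitarity and the rationality of $\mathbf A$.

**Claim 12.** *Use the frame of Claim 11, and suppose that $1/\theta$ exceeds a suitable moderate number. For the matrix $\mathbf V$ of Claim 9, there are a moderate local map $\gamma$, disjoint nonempty sets $E_1,\dots,E_n$, and numbers $c_{e,j}$ with $|c_{e,j}|\le1$ such that*

$$\Phi\bigl(\omega_{\mathbf B}\gamma\varphi_{\mathbf V},\{E_1,\dots,E_n\}\bigr)=\operatorname{per}(\mathbf B)$$

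*for every $n\times n$ matrix $\mathbf B$. Here $\omega_{\mathbf B}$ weights each $e\in E_i$ by $\sum_jB_{ij}c_{e,j}$.*

*Proof of Claim 12.* We first show that no vector of $U$ is concentrated on a small set outside $H$. Let $Z\subseteq E\setminus H$ with $|Z|\le n^3$. By Eq. (9), the map $u\mapsto\hat u_{E\setminus Z}$ is injective. Its Gram matrix has moderate eigenvalues and a short positive determinant, so its least eigenvalue has a moderate inverse. Hence there is $\mu\in(0,1]$, with $1/\mu$ moderate, such that

$$\|\hat u_{E\setminus Z}\|\ge\mu\|\hat u\|$$

for all $u$ and all such $Z$.

Assume $\theta\le\delta$, where $\delta=\mu/(4m)$. By Claim 9, a unit vector $y\in U$ equals $\mathbf Pu$ for some $u$ with $\|\mathbf Qu\|\le\mu/2$. The frame is unitary, so $\|\hat u\|\ge1$ and

$$\|y_{E\setminus Z}\|\ge\|\hat u_{E\setminus Z}\|-\|\mathbf Qu\|\ge\mu/2. \tag{11}$$

We next reduce the number of rows to $n$. Let $\mathbf W$ have orthonormal rows spanning $U$. Then $\varphi_{\mathbf V}=c\,\varphi_{\mathbf W}$, where $|c|=\det(\mathbf V\mathbf V^*)\ge1$.

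Suppose that column $e$ of $\mathbf W$ has norm $\kappa>0$. Apply a unitary row transformation that makes this column $(\kappa,0,\dots,0)^\top$. Contracting $e$ then gives a multiple of $\varphi_{\mathbf W'}$ by a factor of absolute value $\kappa^2$, where $\mathbf W'$ omits the first row. The rows of $\mathbf W'$ are orthonormal and span the vectors of the old row space that vanish at $e$. No column norm increases.

As long as some column in $H$ has norm at least $\delta$, contract it. The row space continues to contain $\mathbf PK$, so at least $n$ rows remain. After that, as long as there are more than $n$ rows, contract a longest column; its norm is at least $m^{-1/2}\ge\delta$.

Denote the final $n$-row matrix again by $\mathbf W$. The contractions send $\varphi_{\mathbf V}$ to $c'\varphi_{\mathbf W}$ with $|c'|\ge\delta^{2m}$. Every unit vector $y$ in the final row space satisfies $\|y_H\|\le\sqrt m\,\delta\le\mu/4$. Applying Eq. (11) to $Z\setminus H$, we get $\|y_{E\setminus Z}\|\ge\mu/4$ for every $Z\subseteq E$ of size at most $n^3$. In terms of the least singular value,

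$$\sigma_{\min}(\mathbf W[E\setminus Z])\ge\mu/4\qquad\text{whenever }|Z|\le n^3. \tag{12}$$

Let $w_e\in\mathbb C^n$ be the columns of $\mathbf W$. For $i=1,\dots,n$, consider the span of the symmetric matrices $w_ew_e^\top$ with $e\notin E_1\cup\dots\cup E_{i-1}$. Let $E_i$ index a basis of that span, chosen among these matrices to have maximum volume. Then $|E_i|\le n^2$, and Eq. (12) shows that $E_i$ is nonempty.

Apply Eq. (12) to $Z=E_1\cup\dots\cup E_n$. By the Cauchy–Binet formula, there is a set $J=\{e_1,\dots,e_n\}$ disjoint from $Z$ with

$$|\det(\mathbf W[J])|^2\ge2^{-m}(\mu/4)^{2n}.$$

Each $e_j$ was a candidate when each $E_i$ was chosen. Cramer's rule and maximality of the volume thus give, for all $i$ and $j$,

$$w_{e_j}w_{e_j}^\top=\sum_{e\in E_i}c_{e,j}\,w_ew_e^\top,\qquad|c_{e,j}|\le1.$$

Writing $\omega_e=\sum_jB_{ij}c_{e,j}$ for $e\in E_i$, we obtain the polynomial identity

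$$
\det\Bigl(\sum_{i=1}^nx_i\sum_{e\in E_i}\omega_e\,w_ew_e^\top\Bigr)
=\det(\mathbf W[J])^2\prod_{j=1}^n\sum_{i=1}^nx_iB_{ij}.
$$

Compare the coefficients of $x_1\cdots x_n$. On the left, the Cauchy–Binet formula gives $\Phi(\omega_{\mathbf B}\varphi_{\mathbf W},\{E_1,\dots,E_n\})$; this is the usual link between partition constraints and mixed discriminants [5]. On the right we get $\det(\mathbf W[J])^2\operatorname{per}(\mathbf B)$.

Let $\gamma$ perform the contractions and divide by $c'\det(\mathbf W[J])^2$. The bounds above show that $\gamma$ is moderate. ∎

### 3.5 The Reduction

Let $B$ be a 3-regular bipartite graph on $2n$ vertices. We define a family $\mathcal P_B$ and a weighting $\omega_B$ according to the case that holds for $\mathbf A$.

- **Case 1 (Claim 10).** Assign the $3n$ pairs to the $3n$ edges of $B$. Each left vertex gives a part consisting of the three $a_j$ on its edges. Each right vertex gives a part consisting of the three $b_j$ on its edges. A union of pairs meets every part exactly once if and only if its edges form a perfect matching, so $\Phi(\chi,\mathcal P_B)=\operatorname{pm}(B)$. Let $\omega_B$ be the identity.
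- **Case 2 (Claim 12).** Let $\mathcal P_B=\{E_1,\dots,E_n\}$, and let $\omega_B$ be the weighting for the biadjacency matrix of $B$. Its weights have absolute value at most 3.

In either case,

$$|\Phi(\omega_B\gamma\varphi_{\mathbf V},\mathcal P_B)-\operatorname{pm}(B)|\le1/8.$$

The entries of $\omega_B\gamma$ have a moderate bound $R$ that depends on neither $B$ nor $\theta$. We now fix $\theta$, with $1/\theta$ moderate, small enough for the relevant claim and for the inequality

$$2^m\cdot(2R)^m\cdot2^mm!\,\theta\le1/8.$$

With $h$ from Claim 9, the local map $g^*=\gamma h$ is then moderate and independent of $B$. Eq. (2) and Claim 9 give

$$|\Phi(\omega_Bg^*f_{\mathbf A},\mathcal P_B)-\operatorname{pm}(B)|\le1/4. \tag{13}$$

This value of $\Phi$ is a sum of at most $4^m$ terms. Each term is a principal minor of $\mathbf A$ times $m$ entries of $\omega_Bg^*$. Perturbing the entries of $g^*$ and the numbers $c_{e,j}$ by at most $\varepsilon\le1$ therefore changes it by at most $\varepsilon$ times a moderate number. We round them to elements of $\mathbb Q(\mathrm i)$ with polynomially many bits, so that the change is at most $1/8$ for every $B$.

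> **Reduction from $\operatorname{pm}$ to $\mathsf Z_{\mathrm T}(\mathbf A\oplus\mathbf I,\cdot)$.**
>
> - **Step 1.** Read from the advice the set $X\cup Y$, the case that holds, and the rounded map $g^*$. In Case 1, also read the pairs. In Case 2, also read the sets $E_i$ and the rounded numbers $c_{e,j}$.
> - **Step 2.** Build $\mathcal P_B$ and $\omega_B$ from $B$. Extend $\omega_Bg^*$ to the original kernel by deleting the items outside $X\cup Y$.
> - **Step 3.** Compute $\Phi(\omega_Bg^*f_{\mathbf A},\mathcal P_B)$ for the rounded data exactly, using Claim 8.
> - **Step 4.** Output the integer nearest to its real part.

By Eq. (13) and the choice of rounding, the value in Step 3 is within $3/8$ of $\operatorname{pm}(B)$, so the output is correct. The advice has polynomial length and does not depend on $B$, and every step takes polynomial time. ∎

## 4 Proof of Corollary 4

In both parts, the algorithm is that of Theorem 2.

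For (a), suppose that $\rho$ is unbounded on $\mathcal K$. Given $n$, take a member with off-diagonal rank at least $54n^5$. By Claim 7, it has a nonsingular block on disjoint row and column sets of size $18n^5$ each. The principal submatrix $\mathbf A^{(n)}$ on their union belongs to $\mathcal K$ and satisfies $\rho(\mathbf A^{(n)})\ge18n^5$. Its entries come from a fixed finite set, so $\langle\mathbf A^{(n)}\rangle=n^{O(1)}$. Supplying $\mathbf A^{(n)}$ together with the advice of Theorem 3 gives the reduction.

For (b), suppose that $\mathrm{Tree}(\mathcal K)$ is solvable in time $2^{O((\log N)^c)}$ on inputs of length $N$, where $c\ge1$. Take $\mathbf A\in\mathcal K$ and put $n=\lfloor(\rho(\mathbf A)/18)^{1/5}\rfloor$. If $n\ge3$, hard-wire $\mathbf A$ and its advice into Theorem 3, and answer the queries by the assumed algorithm. This gives a circuit of size $2^{O((\log\langle\mathbf A\rangle)^c)}$ for $\operatorname{pm}$ on 3-regular bipartite graphs with $2n$ vertices. By hypothesis, either $n$ is bounded by a constant or $n^\varepsilon=O((\log\langle\mathbf A\rangle)^c)$. In both cases $\rho(\mathbf A)$ is polylogarithmic in $\langle\mathbf A\rangle$. ∎

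## 5 Proof of Corollary 5

On graphs of treewidth at most $w$, dynamic programming gives a division-free circuit of polynomial size for $\sum_{S\in\mathcal F}\prod_{e\in S}x_e$ [8]. Evaluate it at $x_e=\xi_e$ and apply Eq. (1), with the modular arithmetic of Section 2. This proves the analogue of Theorem 2.

The proof of Theorem 3 uses the oracle only through Claim 8, so it suffices to prove that claim for forests. Use the same gadgets. Now let $h_e(a,b)$ count the forests of the gadget that connect the terminals if and only if $a=1$, and that contain $e$ if and only if $b=1$. The two operations act by

$$\Sigma=\begin{pmatrix}2&1\\0&1\end{pmatrix}\quad\text{and}\quad\Pi=\begin{pmatrix}3&0\\1&3\end{pmatrix}.$$

Modulo a prime $p\ge5$, we have $\Sigma^{p-1}=\mathbf I$, and the powers of $\Pi^{p-1}$ are all the matrices $\mathbf L(c)=\left(\begin{smallmatrix}1&0\\c&1\end{smallmatrix}\right)$. The matrix $\Gamma=\mathbf L(-1)\Sigma$ sends $(0,1)^\top$ to $(1,0)^\top$, and $\Gamma^{-1}=\Sigma^{p-2}\mathbf L(1)$. Hence the products $\Gamma\mathbf L(c)\Gamma^{-1}$ are all the upper unitriangular matrices. Every element of $\mathrm{SL}_2(\mathbb F_p)$ is again realized by a gadget of size $O(p^2)$, and an extra factor $\Sigma^{p-1}$ ensures simplicity.

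A union of forests in parallel gadgets is acyclic exactly when at most one of them connects the terminals. Eq. (3) therefore becomes

$$\mathsf Z_{\mathrm F}(\mathbf A\oplus\mathbf I,G)=\sum_{T:\ |T\cap E_i|\le1\text{ for all }i}(hf_{\mathbf A})(T).$$

The rest of the proof of Claim 8 evaluates this sum for any local map over $\mathbb Q(\mathrm i)$. Apply $g$, weight every item by $t$, and recover the coefficient of $t^{|\mathcal P|}$ by interpolation. That coefficient is $\Phi(gf_{\mathbf A},\mathcal P)$. This proves the analogue of Theorem 3, and the argument of Section 4 then applies unchanged, since all queries have treewidth at most 2 [10]. ∎
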